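# Breakups Without a Spare Sample: Off-the-Grid Blind Demixing at the Exact Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several users send linearly encoded messages through unknown multipath channels with continuous delays, and one antenna records $N$ frequency samples of the superposition. If user $i$ has $k_i$ symbols and $s_i$ paths, existing guarantees require at least $\sum_i s_ik_i$ samples. We ask how many samples an efficient receiver needs beyond the bare number of unknowns. For long messages, the answer is none. With Gaussian codebooks, a randomized polynomial-time receiver recovers all messages and channels, up to the unavoidable scalings, from
$$N^\star=\sum_i(k_i+s_i-1)+\Big\lceil \tfrac12\sum_i s_i\Big\rceil$$
samples. With one sample fewer, every receiver fails on almost every signal, whatever the codebooks. The guarantee allows the number of paths to grow as a small power of $N$, and assumes separated delays and a condition on fading. It holds even in cases where the sample equations provably have a second exact solution.

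## I. Introduction

Devices in the Internet of Things often transmit without coordination, so a receiver must learn their channels from the same signal that carries their data. Blind reception is meant to save the resources spent on pilots. Whether it does so depends on the constants and lower-order terms in its sample complexity.

We study the off-the-grid blind deconvolution and demixing (OBDD) model of Daei, Razavikia, Skoglund, Fodor and Fischione [1]. Each of $r$ users encodes $k_i$ symbols with a known codebook, and its channel consists of $s_i$ paths with unknown gains and real delays. That paper contrasts two counts of degrees of freedom (DoF). The *atomic* count $\sum_i s_ik_i$ governs its semidefinite program. The *independent factor* count $\sum_i(k_i+s_i-1)$ serves as an ideal benchmark.

We take the second count literally. **Can a polynomial-time receiver attain it to the last sample, and what exactly does leaving the grid add to it?**

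### A. Related Works

Single-user recovery off the grid was established by atomic norm minimization in [2], [3]. For several users, [1] requires on the order of $(k_+/k_-)\sum_i s_ik_i$ samples up to coherence and logarithmic factors, where $k_\pm$ are the extreme message lengths. The Hankel lift of [4] has a similar product bound. The nonconvex methods of [5], [6] also work in the lifted model, which has $\sum_i s_ik_i$ free coefficients.

For channels in known subspaces, convex [7], [8] and nonconvex [9], [10] methods are available. Among these, [8] reaches the DoF up to constants and logarithms. For one user with sparse signals on a grid, [11] is likewise optimal up to logarithms under additional assumptions.

Counts without hidden constants appear in work on identifiability [12], [13]. For example, [12] proves uniqueness for one user on a grid when $N>k+s$. These results provide no efficient algorithm.

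### B. Contributions and Key Differences to Prior Works

In the regime of Section IV, we prove that $N^\star$ is both the information-theoretic and the computational threshold. For delays on the grid, the threshold is exactly the independent factor count. Leaving the grid therefore costs half a sample per path. To our knowledge, no efficient blind demixing method was previously known to attain the parameter count exactly.

At $N^\star$ the equations can have spurious solutions (Proposition 1). Thus no argument that implies uniqueness, such as a restricted isometry or a dual certificate, can reach this threshold in general.

Our refinement step modifies variable projection [14], [15] by a decreasing regularization, as in [16]. We add noise in order to reuse the data, an idea from adaptive data analysis [17]. We also condition a Gaussian matrix on a few directions, as in [18]. The new ingredient is a waveform estimate that is invariant under rotations of the parity checks used to update the channels. This invariance compensates for the vanishing conditioning of an almost square system.

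### C. Applications

1. *Pilot-free access.* Our converse covers all linear codebooks, including orthogonal ones in which one symbol per user serves as a pilot. In our regime, independently drawn codebooks thus need no more samples than the best coordinated linear design.
2. *Integrated sensing and communications.* The receiver obtains every path delay at the price of one real measurement each, although it knows none of the waveforms.

### D. Outline

Section II states the model, Section III the receiver, and Section IV the guarantees. Section V concludes. All proofs are in the appendices.

### E. Notation

We write $\odot$ for the entrywise product, $\|\cdot\|$ for the Euclidean or spectral norm, and $A^\dagger$ for the pseudo-inverse. Distances between delays are taken modulo one. The letters $c,C$ denote positive absolute constants that may change from line to line. A standard Gaussian matrix has independent $\mathcal{CN}(0,1)$ entries.

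## II. Problem Formulation

Let $a(\tau)=(e^{-j2\pi n\tau})_{n=0}^{N-1}$ and $\dot a(\tau)=a'(\tau)/N$. The receiver observes
$$y=\sum_{i=1}^r h_i\odot B_if_i+e,\qquad h_i=\sum_{l=1}^{s_i}c_l^i\,a(\tau_l^i). \tag{1}$$
It knows the numbers $s_i$ and the codebooks $B_i\in\mathbb C^{N\times k_i}$, whose entries are independent $\mathcal{CN}(0,1/N)$ variables. The messages $f_i$, the channels and the noise $e$ are deterministic. User 1 has the longest message.

Only the products $c_l^if_i$ are observable. After matching paths, we therefore measure the error by
$$\mathrm{err}=\max_{i,l}\Big(N|\hat\tau_l^i-\tau_l^i|+\|\hat c_l^i\hat f_i-c_l^if_i\|\Big).$$
Put
$$K=\sum_ik_i,\quad S=\sum_is_i,\quad p=3S-2r,\quad m=\lceil p/2\rceil,\quad M=\lfloor (N-1)/4\rfloor .$$
Then $N^\star=K+m$.

To fix coordinates, choose a cut point $\omega$ and list each user's delays increasingly in $(\omega,\omega+1]$. Divide the user's gains by the first gain, and multiply its message by that gain. The channels are now described by
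$$\theta=\big((N\tau_l^i)_{i,l},\,(c_l^i)_{i,\,l\ge2}\big)\in\mathbb V:=\mathbb R^S\times\mathbb C^{S-r}\cong\mathbb R^p .$$

For waveforms $x=(x_1,\dots,x_r)$, let $J(x)$ be the matrix with columns $c_l^i\dot a(\tau_l^i)\odot x_i$ for all $i,l$, followed by $a(\tau_l^i)\odot x_i$ for $l\ge2$. Then $v\mapsto J(x)v$, for $v\in\mathbb V$, is the differential of $\theta\mapsto\sum_ih_i(\theta)\odot x_i$.

## III. Proposed Method

### A. Initialization

Draw $\omega$ uniformly from $[0,1)$. For each user $i$, proceed as follows.

1. For $0\le q<N$, put $y_q=\overline{a(q/N)}\odot y$ and
$$\Psi(q,q')=y_{q'}^H\Big(B_iB_i^H-\frac{k_i-1}{N}I\Big)y_q .$$
Let $q_0$ maximize $\Psi(q,q)$.
2. Set $\tilde\gamma_q=\Psi(q,q_0)/\sqrt{\Psi(q_0,q_0)}$, replacing values of modulus below $N^{-1/3}$ by zero. Put $\tilde h=\sum_q\tilde\gamma_q\,a(q/N)$.
3. Apply single-snapshot MUSIC [19], [20] in the following form. Compute the leading $s_i$-dimensional left singular space of the $2M\times2M$ Hankel matrix of $\tilde h$. Mark $\tau\in N^{-2}\mathbb Z/\mathbb Z$ if the normalized vector of the first $2M$ entries of $a(\tau)$ is within $N^{-1/7}$ of this space. Keep a maximal $1/N$-separated set of marked points as the delays.
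4. Fit the gains to $\tilde h$ by least squares.

In the coordinates of Section II, these estimates form $\theta_0$.

### B. Refinement

Given $\theta$ and $\delta>0$, write
$$H_i=\operatorname{diag}h_i(\theta),\qquad A_0=[H_2B_2,\dots,H_rB_r],\qquad d=N-K+k_1 .$$
The matrix $A_0$ is empty if $r=1$. The procedure $\mathrm{Step}(\theta,\delta)$ has four parts.

1. *Cancel the other users.* From $A_0$ and $H_1$ alone, compute $T\in\mathbb C^{d\times N}$ such that $\ker T=\operatorname{range}A_0$ and $R=TH_1$ has orthonormal rows. Put $W=RB_1$.
2. *Estimate the waveforms.* Set
$$\hat f_1=(W^HW+\delta I)^{-1}W^HTy,\qquad \hat x_1=R^HTy+(I-R^HR)B_1\hat f_1, \tag{2}$$
$$(\hat f_2;\dots;\hat f_r)=A_0^\dagger(y-H_1\hat x_1),\qquad \hat x_i=B_i\hat f_i\quad(i\ge2). \tag{3}$$
3. *Draw parity checks.* Let $U\in\mathbb C^{d\times m}$ be a uniformly random orthonormal frame in $\ker W^H$. This is possible when $N\ge N^\star$, since then $d-k_1\ge m$.
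4. *Update the channels.* Return $\hat f$ and
$$\theta^+=\theta+\arg\min_{v\in\mathbb V}\|U^HT(y-J(\hat x)v)\|. \tag{4}$$

The receiver sets $\delta_0=N^{-1/8}$ and $\delta_{t+1}=\delta_t^{9/8}$. It obtains $\theta_{t+1}$ from
$$\mathrm{Step}(\theta_t+\delta_tZ_t,\ \delta_t),$$
where the $Z_t$ are independent standard normal vectors in $\mathbb R^p$. An undefined operation counts as a failure.

**Remark 1** (Intuition behind the method). The $m$ checks capture only about a fraction $m/d$ of the energy of a typical vector. If the error in $\hat x$ were aligned with them, it would overwhelm (4). However, (2) and (3) are unchanged when $W$ is multiplied on the left by a unitary matrix fixing $Ty$, whereas $U$ rotates. The checks therefore attenuate the error as strongly as the signal. The obvious estimate $\hat x_1=B_1\hat f_1$ lacks this invariance.

### C. The Noisy Case

Given a bound $\|e\|\le\eta$, the receiver performs iteration $t$ only while $\delta_t^{5/4}\ge\eta$.

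## IV. Performance Guarantee

The assumptions involve one parameter $\kappa$, which the receiver need not know.

1. **Size and dynamic range.** We have $S\le\kappa$, $\|f_i\|=1$ and $\kappa^{-1}\le|c_l^i|\le\kappa$.
2. **Minimum separation.** As in [1], the delays of each user are at least $1/M$ apart. Delays of different users may coincide.
3. **Fading.** Call user $i$ *long* if $k_i\ge N/\kappa$, and say that it *fades* at $n$ if $|h_i(n)|<\kappa^{-2}$. The set $F$ of indices at which some user fades has at most $N/\kappa^2$ elements. At every index, some long user does not fade.

**Theorem 1.** *There are absolute constants $\epsilon_0,c,N_0>0$ with the following property. Let $N\ge N_0$, and let Assumptions 1–3 hold with $\log N\le\kappa\le N^{\epsilon_0}$. Suppose that*
$$N\ge N^\star=\sum_{i=1}^r(k_i+s_i-1)+\lceil S/2\rceil$$
*and $\|e\|\le\eta\le N^{-1/6}$. With probability at least $1-N^{-c}$ over the codebooks and the receiver's randomness, every performed iteration $t$ returns an estimate with*
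$$\mathrm{err}\le\delta_t^{1/9}.$$
*If $\eta=0$, the estimates thus converge superlinearly to the true signal. If $\eta>0$, the receiver stops after $O(\log\log(1/\eta))$ iterations with $\mathrm{err}\le\eta^{1/13}$.*

Proof. See Appendix A.

In the usual operation count of numerical linear algebra, initialization costs $O(SN^3)$ and each iteration costs $O(N^3)$.

**Theorem 2.** *Let $e=0$ and $N<N^\star$. For any codebooks and any measurable, possibly randomized, receiver, the probability of exact recovery is zero for Lebesgue-almost every $(\theta,f)$.*

**Corollary 1** (Rayleigh channels). *There is an absolute constant $C$ such that the following holds. Let $r\ge C$ users have arbitrary unit messages of common length $k\ge S^C$. Let the delays be uniform and the gains be $\mathcal{CN}(0,1)$, all independent. Then the conclusion of Theorem 1 holds at $N=N^\star$ with probability $1-O(N^{-c})$.*

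**Corollary 2** (Delays on the grid). *If the delays are known to be multiples of $1/N$, Theorems 1 and 2 hold with $N^\star$ replaced by $\sum_i(k_i+s_i-1)$.*

**Proposition 1** (Recovery without uniqueness). *In Theorem 1, let $e=0$, $N=N^\star$, $r$ be even and all $s_i=1$. Almost surely, (1) has a second exact solution with different delays.*

These four statements are proved in Appendix F. There is no conflict between Proposition 1 and Theorem 1. The true signal is independent of the codebooks, whereas the second solution depends on them.

**Remark 2** (Comparison with [1] and [4]). For $r$ users with $k$ symbols and $s$ paths each, those bounds guarantee at most order $1/(s\log N)$ symbols per sample. Here $N^\star=r(k-1)+\lceil 3rs/2\rceil$. The overhead does not depend on $k$, and the number of symbols per sample tends to one. The factor $k_+/k_-$ and the random message assumption of [1] are absent.

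**Remark 3** (Discussion about the assumptions). The exponent $\epsilon_0$ is small and has not been optimized, so this is a result about long messages. It nevertheless permits $S=N^{\epsilon_0}$ paths, for which exhaustive search over the channels takes superpolynomial time. Unlike [1], we need Gaussian codebooks, known $s_i$, a limited dynamic range and a fading condition.

Assumption 3 holds for any $r$ if a long user exists and each user's strongest gain modulus exceeds the sum of its others by $\kappa^{-2}$. In particular, Theorem 1 covers sets of signals of positive measure, so Theorem 2 is a matching converse. Rayleigh channels with few users are not covered.

## V. Conclusion and Future Directions

For long messages, OBDD can be solved efficiently as soon as the real equations are as numerous as the real unknowns. It remains open how many paths this exact threshold tolerates, and whether it persists when all users fade at a common frequency. Non-Gaussian codebooks would require a substitute for the rotational symmetry used below.

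## Appendix A: Proof of Theorem 1

*Proof road-map.* Lemma 1 controls the initialization. Lemma 2 provides well-conditioned auxiliary matrices near the true channel. Lemma 3 analyzes one step from a point that is independent of the codebooks. A change of measure then transfers this analysis to the actual iterates.

*Proof details.* Write $X\lesssim Y$ for $X\le\kappa^CY$. The constant $\epsilon_0$ is chosen last, so each of the finitely many such factors is smaller than any prescribed positive power of $N$.

Except with probability $2S/N$, no delay is within $1/N$ of $\omega$. Fix such an $\omega$ and let $\theta^\star$ be the true parameter. From now on, gains and messages are normalized as in Section II. Thus $\|f_i\|\in[\kappa^{-1},\kappa]$ and $|c_l^i|\in[\kappa^{-2},\kappa^2]$, and non-fading entries of $h_i(\theta^\star)$ have modulus at least $\kappa^{-3}$. Put $x_i=B_if_i$.

**Lemma 1.** *With probability at least $1-N^{-1}$, we have $\|\theta_0-\theta^\star\|\le\delta_0$.*

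**Lemma 2.** *There is an event $\mathcal E$, determined by the codebooks and of probability at least $1-N^{-1/2}$, on which $\max_i\|B_i\|\le C$ and, for every $\theta$ with $\|\theta-\theta^\star\|\le N^{-1/16}$,*
$$\sigma_{\min}[A_0,\ H_1x_1,\ J(x)]\gtrsim1, \tag{5}$$
$$\|u\|\lesssim\|A_0^Hu\|+\|H_1^Hu\|\quad\text{for all }u\in\mathbb C^N. \tag{6}$$

Say that $\mathrm{Step}(\theta,\delta)$ *succeeds* if it is well defined and
$$\|\theta^+-\theta^\star\|\le\delta^{9/8},\qquad \max_i\|\hat f_i-f_i\|\le\delta^{1/8}.$$

**Lemma 3.** *There is an absolute constant $\beta\in(0,1/2)$ such that the following holds. Let $\delta\le\delta_0$, $L=\delta^{-\beta}$ and $\|e\|\le\delta^{5/4}$. For every deterministic $\theta$ with $\|\theta-\theta^\star\|\le L\delta$,*
$$\mathbb P\big(\mathcal E\text{ holds and }\mathrm{Step}(\theta,\delta)\text{ fails}\big)\le L^{-1/2}.$$

We take $\epsilon_0\le\beta/24$, so that $L\ge\kappa^3$.

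Fix a performed iteration $t$ and put $L=\delta_t^{-\beta}$. Let $\varphi(B,\theta)\in[0,1]$ be the indicator of $\mathcal E$ times the probability, over $U$, that $\mathrm{Step}(\theta,\delta_t)$ fails. Let $\mu_\vartheta=\mathcal N(\vartheta,\delta_t^2I_p)$. Lemma 3 and Markov's inequality give
$$\mathbb E_B\int\varphi\,d\mu_{\theta^\star}\le L^{-1/2}+pL^{-2}\le2L^{-1/2}. \tag{7}$$

If $\|\vartheta-\theta^\star\|\le\delta_t$, then
$$\int\Big(\frac{d\mu_\vartheta}{d\mu_{\theta^\star}}\Big)^2d\mu_{\theta^\star}=\exp\big(\|\vartheta-\theta^\star\|^2/\delta_t^2\big)\le3 .$$
By Cauchy–Schwarz, for every $B$ and simultaneously for all such $\vartheta$,
$$\int\varphi\,d\mu_\vartheta\le\Big(3\int\varphi\,d\mu_{\theta^\star}\Big)^{1/2}.$$
We may therefore substitute $\vartheta=\theta_t$, although $\theta_t$ depends on $B$. Jensen's inequality and (7) yield
$$\mathbb P\big(\mathcal E,\ \|\theta_t-\theta^\star\|\le\delta_t,\ \text{iteration }t\text{ fails}\big)\le3\delta_t^{\beta/4}.$$

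These probabilities sum to $O(N^{-\beta/32})$. Together with Lemmas 1 and 2, this shows that all iterations succeed with probability at least $1-N^{-c}$.

Success gives $\mathrm{err}\lesssim\delta_t^{1/8}$, hence $\mathrm{err}\le\delta_t^{1/9}$. If $\eta>0$, iteration $0$ is performed because $\eta\le\delta_0^{5/4}$. The last performed iteration satisfies $\delta_t^{45/32}<\eta$, so $\mathrm{err}\le\eta^{32/405}\le\eta^{1/13}$. ∎

## Appendix B: Auxiliary Results

We use Bernstein's inequality and the bound $\|B_i\|\le C$, which fails with probability at most $e^{-cN}$ [21]. We also use two facts about points $\tau_1,\dots,\tau_s$ with separation at least $1/M$, for large $M$.

**(F1)** [22] For $\ell>M+1$, the squared singular values of $(e^{-j2\pi n\tau_l})_{0\le n<\ell,\ l\le s}$ lie in $[\ell-M-1,\ \ell+M+1]$.

**(F2)** [23, Proposition IV.1] Let $\phi_n\in\mathbb C^{2s}$ have entries $e^{-j2\pi n\tau_l}$ and $jn\sqrt{3/(M^2-1)}\,e^{-j2\pi n\tau_l}$. There are weights $g(n)\in[0,1]$ such that
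$$\Big\|I-\frac1M\sum_{|n|\le2M}g(n)\phi_n\phi_n^H\Big\|\le0.3623 .$$

Dropping the weights in (F2) and shifting $n$ by $2M$ gives
$$\sigma_{\min}\big[a(\tau_l),\ \dot a(\tau_l)\big]_{l\le s}\ge c\sqrt N. \tag{8}$$

The next two lemmas are of a standard kind. The proof of the first follows the method of [24].

**Lemma 4.** *Let $A$ be a fixed $(k+g)\times k$ matrix plus a standard Gaussian matrix, where $k,g\ge1$. Then*
$$\mathbb P\Big(\sigma_{\min}(A)\le\frac{g}{5\sqrt{k+g}}\Big)\le e^{-g}.$$

*Proof.* For a unit vector $u$, the quantity $D(u)=1/(u^H(A^HA)^{-1}u)$ is the squared distance from $Au$ to $A(u^\perp)$. These two objects are independent. Bounding the Gaussian density in $g$ normal directions gives
$$\mathbb P(D(u)\le ge^{-3})\le(ge^{-3})^g/g!\le e^{-2g}.$$

Now choose $u$ uniformly on the sphere, and put $\alpha=g/(k+g)$. With probability $(1-\alpha)^{k-1}\ge e^{-g}$, its squared correlation with the last right singular vector is at least $\alpha$. In that case $D(u)\le\sigma_{\min}(A)^2/\alpha$. Hence $\mathbb P(\sigma_{\min}(A)^2\le\alpha ge^{-3})\le e^{-g}$, and $e^3<25$. ∎

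**Lemma 5.** *Let $W\in\mathbb C^{d\times k}$, with $d\ge k$, have independent $\mathcal{CN}(0,1/N)$ entries. For fixed $f$ and $\delta>0$,*
$$\mathbb E\|\delta(W^HW+\delta I)^{-1}f\|^2\le\|f\|^2\sqrt{N\delta/k}.$$

*Proof.* Put $G=(W^HW+\delta I)^{-1}$. Gaussian integration by parts gives
$$k\ge\mathbb E\operatorname{tr}(W^HWG)=\frac1N\,\mathbb E\big[\operatorname{tr}G\,(d-k+\delta\operatorname{tr}G)\big]\ge\frac\delta N(\mathbb E\operatorname{tr}G)^2 .$$
Since $(\delta G)^2\preceq\delta G$, unitary invariance bounds the required expectation by $\|f\|^2\delta\,\mathbb E\operatorname{tr}G/k$. ∎

In what follows, $b_i=x_i/\|f_i\|$, and $B_i^\perp$ is $B_i$ applied to an orthonormal basis of $f_i^\perp$. All the $b_i$ and $B_i^\perp$ are independent, with $\mathcal{CN}(0,1/N)$ entries. The matrices $B_i^\perp$ are independent of $y$.

## Appendix C: Proof of Lemma 1

*Proof road-map.* We estimate the discrete Fourier coefficients of each channel entrywise, pass to a Euclidean bound by thresholding, and then locate the paths.

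*Proof details.* Fix $i$. Put $h=h_i(\theta^\star)$ and $\gamma_q=\|f_i\|\,a(q/N)^Hh/N$. We have
$$\Psi(q,q')=(b_i^Hy_q)\overline{(b_i^Hy_{q'})}+y_{q'}^H\Big(B_i^\perp B_i^{\perp H}-\frac{k_i-1}NI\Big)y_q. \tag{9}$$

The noiseless part of $b_i^Hy_q$ has mean $\gamma_q$. It is a sum of $N$ independent terms of subexponential norm $\lesssim1/N$. The noise contributes a Gaussian variable of variance at most $1/N$.

Given $y$, the last term in (9) is a sum of $k_i-1$ independent centered variables of subexponential norm at most $C\|y\|^2/N$. Moreover, $\|y\|\lesssim1$ when all $\|B_i\|\le C$. Bernstein's inequality and a union bound show that, with probability at least $1-N^{-1}$, for all users and all $q,q'$,
$$|\Psi(q,q')-\gamma_q\overline{\gamma_{q'}}|\lesssim N^{-1/2}. \tag{10}$$

A sampled Dirichlet kernel has $\ell_1$ norm $O(\log N)$, so $\|\gamma\|_1\lesssim1$. Parseval's identity and (F1) give $\|\gamma\|\gtrsim1$. Hence $\|\gamma\|_\infty\gtrsim1$, and (10) gives $|\gamma_{q_0}|\gtrsim1$.

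Before thresholding, $\tilde\gamma$ is therefore entrywise within $N^{-1/3}/2$ of $e^{j\phi}\gamma$, for some phase $\phi$. After thresholding, the error in entry $q$ is at most $\min\{|\gamma_q|,2N^{-1/3}\}$. The squared errors sum to at most $2N^{-1/3}\|\gamma\|_1$. With $\alpha=e^{j\phi}\|f_i\|$, we obtain
$$\|\tilde h-\alpha h\|\lesssim N^{1/3}. \tag{11}$$

By (F1), the Hankel matrix of $\alpha h$ has rank $s_i$ and smallest nonzero singular value $\gtrsim N$. By (11), it is perturbed by $\lesssim N^{5/6}$ in norm. Wedin's theorem shows that the estimated projector differs by $\lesssim N^{-1/6}$ from the projector onto the span of the true truncated steering vectors.

Let $\psi(\tau)$ be the distance from the normalized truncation of $a(\tau)$ to this true span. We claim that
$$\min\{1,\ N\min_l|\tau-\tau_l^i|\}\le C\psi(\tau). \tag{12}$$

We may assume $\psi(\tau)\le1/2$. Put $z=e^{-j2\pi\tau}$ and $z_l=e^{-j2\pi\tau_l^i}$. Let $\varrho_n=z^n-\sum_l\lambda_lz_l^n$, for $0\le n<2M$, be the least-squares residual. The upper bound in (F1) gives $\|\lambda\|\ge c$. For $0\le\ell\le M/2$ and $n<2M-\ell$,
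$$z^\ell\varrho_n-\varrho_{n+\ell}=\sum_l\lambda_l(z_l^\ell-z^\ell)z_l^n .$$
The lower bound in (F1) then gives $\sum_l|\lambda_l|^2|z_l^\ell-z^\ell|^2\le C\psi(\tau)^2$. The average of $|z_l^\ell-z^\ell|^2$ over $\ell$ is at least $c\min\{1,N|\tau-\tau_l^i|\}^2$. This proves (12).

Consequently, every marked point is within $CN^{-8/7}$ of a true delay. Conversely, the grid point nearest each delay has $\psi\le C/N$ and is marked. Exactly one point is therefore kept per path, and the order from $\omega$ is correct.

By (F1) and (11), least squares recovers $(\alpha c_l^i)_l$ with error $\lesssim N^{-1/7}$. Division by the first gain removes $\alpha$. Thus $\|\theta_0-\theta^\star\|\lesssim N^{-1/7}$, which implies the lemma. ∎

## Appendix D: Proof of Lemma 2

*Proof road-map.* Removing the codebook of user 1 leaves about $k_1$ spare rows. This is enough to discard the faded indices and apply Lemma 4.

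*Proof details.* When $\|B_i\|\le C$, all matrices in (5) and (6) have Lipschitz constants $\lesssim1$ near $\theta^\star$. It therefore suffices to treat $\theta=\theta^\star$.

Let $X$ have the $2S$ columns $a(\tau_l^i)\odot b_i$ and $\dot a(\tau_l^i)\odot b_i$, and let $A^\perp=[H_iB_i^\perp]_{i\ge2}$. Expanding the columns gives
$$A_0u+\alpha H_1x_1+J(x)v=A^\perp u'+Xv' .$$
The coefficient of $a(\tau_1^i)\odot b_i$ determines $\alpha$ for $i=1$, and the component of $u_i$ along $f_i$ for $i\ge2$. The other coefficients then determine $v$. Hence $\|(u,\alpha,v)\|\lesssim\|(u',v')\|$. To prove (5), it suffices to show that $\sigma_{\min}[A^\perp,X]\gtrsim1$.

Delete the rows in $F$, which cannot increase this singular value. The expectation of $X^HX$ is block diagonal over the users. Deleting the rows changes it by at most $CS|F|/N\le C/\kappa$, so it is at least $cI$ by (8). Each entry of $X^HX$ has variance at most $C/N$. Chebyshev's inequality gives $\sigma_{\min}(X)\ge c$, except with probability $CS^2/N$.

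The remaining entries of $A^\perp$ are independent Gaussians of variance at least $\kappa^{-6}/N$, and they are independent of $X$. In law, $A^\perp$ is thus $\kappa^{-3}N^{-1/2}$ times a standard Gaussian matrix, plus an independent matrix.

Project $A^\perp$ onto $(\operatorname{range}X)^\perp$. Its rows then outnumber its columns by at least $k_1-|F|-2S\ge N/(2\kappa)$. By Lemma 4, the projected matrix has smallest singular value $\gtrsim1$, except with probability $e^{-N/(2\kappa)}$. For $\xi=A^\perp u'+Xv'$, it follows first that $\|u'\|\lesssim\|\xi\|$ and then that $\|v'\|\lesssim\|\xi\|$. This proves (5).

For each long user $i$, Lemma 4 also gives $\|B_i^H\xi\|\gtrsim\|\xi\|$ for all $\xi$ supported on $F$, with the same exceptional probability. Split $u=u'+u''$, where $u'$ is the restriction of $u$ to the indices at which user 1 fades. Clearly $\|u''\|\lesssim\|H_1^Hu\|$. By Assumption 3,
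$$\|u'\|^2\lesssim\sum_{i\ge2,\ i\text{ long}}\|H_i^Hu'\|^2\lesssim\|A_0^Hu'\|^2 .$$
Finally, $\|A_0^Hu'\|\le\|A_0^Hu\|+\|A_0\|\|u''\|$. This proves (6). ∎

## Appendix E: Proof of Lemma 3

*Proof road-map.* We first show that the waveform estimates have error about $\delta^{1/4}$. The checks reduce this error by a further factor of about $d^{-1/2}$. They reduce no channel direction by much more than that, so the two factors cancel in (4).

*Proof details.* Below, the exponents in $L^C$ do not depend on $\beta$. We use $L\ge\kappa^3$ to absorb powers of $\kappa$.

### 1) Preliminaries

Let $V$ be an orthonormal basis of $(\operatorname{range}A_0)^\perp$. On $\mathcal E$, (5) and (6) show that $T$ exists. Up to a unitary factor on the left, it equals $(V^HH_1H_1^HV)^{-1/2}V^H$. Hence
$$\|T\|\lesssim1,\qquad\|A_0^\dagger\|\lesssim1,\qquad\|T\xi\|\gtrsim\operatorname{dist}(\xi,\operatorname{range}A_0).$$
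Put $w=Wf_1=TH_1x_1$ and $Y=P_{w^\perp}TJ(x)$, where $P_{w^\perp}$ is the orthogonal projector. By (5), on $\mathcal E$,
$$\sigma_{\min}(Y)\gtrsim1,\qquad\|Y\|\lesssim1. \tag{13}$$

The existence of $T$ depends only on $B_2,\dots,B_r$. Condition on values of these matrices for which $T$ exists. Then $W$ has independent $\mathcal{CN}(0,1/N)$ entries and is independent of $(I-R^HR)B_1$. We never condition on $\mathcal E$, and use it only for deterministic norm bounds.

Let $v^\star=\theta^\star-\theta$. Taylor's formula gives
$$y=\sum_iH_ix_i+J(x)v^\star+\rho,\qquad\|\rho\|\le L^C\delta^{5/4}\ \text{ on }\mathcal E, \tag{14}$$
where $\rho$ includes the noise. Thus $Ty=w+z$, where $z=T(J(x)v^\star+\rho)$ satisfies $\|z\|\le L^C\delta$ on $\mathcal E$.

### 2) Accuracy of the waveforms

With $G=(W^HW+\delta I)^{-1}$, equations (2), (3) and (14) give
$$\hat f_1-f_1=-\delta Gf_1+GW^Hz,$$
$$\hat x_1-x_1=R^Hz+(I-R^HR)B_1(\hat f_1-f_1),$$
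$$(\hat f_i-f_i)_{i\ge2}=A_0^\dagger\big(J(x)v^\star+\rho-H_1(\hat x_1-x_1)\big).$$

We have $\|GW^H\|\le1/(2\sqrt\delta)$ and $k_1\ge N/\kappa$. Apply Lemma 5 and Markov's inequality to $\delta Gf_1$. On $\mathcal E$, outside an event of probability $L^{-2}$,
$$\max_i\big(\|\hat f_i-f_i\|+\|\hat x_i-x_i\|\big)\le L^C\delta^{1/4}. \tag{15}$$

### 3) The checks attenuate the errors

Let $\mathcal F$ be generated by $B_2,\dots,B_r$, $(I-R^HR)B_1$ and $w$. Since
$$x_1=R^Hw+(I-R^HR)B_1f_1,$$
the quantities $x,y,\rho,Y$ are $\mathcal F$-measurable. By (2) and (3), $\hat x$ is a function of $\mathcal F$ and $\hat f_1$.

Given $\mathcal F$, the matrix $W$ is Gaussian conditioned on $Wf_1=w$. Therefore $(OW,OU)$ has the same conditional law as $(W,U)$, for every unitary $O$ fixing $w$. Since $U^Hw=0$, the frame $U$ is conditionally uniform in $w^\perp$.

Choose an $\mathcal F$-measurable unit vector $\zeta\perp w$ with $Ty\in\operatorname{span}(w,\zeta)$. Then
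$$\mathbb E\|U^H\zeta\|^2=\frac m{d-1}.$$

If $O$ fixes both $w$ and $\zeta$, replacing $W$ by $OW$ leaves $\hat f_1$ unchanged. Let $\xi'\perp w,\zeta$ be any unit vector determined by $\mathcal F$ and $\hat f_1$. Averaging over all such $O$ gives
$$\mathbb E\|U^H\xi'\|^2=\mathbb E\|U^HO^H\xi'\|^2\le\frac m{d-2}.$$

Now let $\xi$ be any vector determined by $\mathcal F$ and $\hat f_1$. Decomposing it along $w$, $\zeta$ and their orthogonal complement, and applying Cauchy–Schwarz, we get
$$\mathbb E\frac{\|U^H\xi\|^2}{\|\xi\|^2}\le\frac{2m}{d-2},$$
with the convention $0/0=0$.

Apply this bound and Markov's inequality to $T\rho$ and to each column of $TJ(\hat x-x)$. Outside a further event of probability $2SL^{-2}$, (14) and (15) yield
$$\|U^HT\rho\|\le\frac{L^C\delta^{5/4}}{\sqrt d},\qquad\|U^HTJ(\hat x-x)\|\le\frac{L^C\delta^{1/4}}{\sqrt d}. \tag{16}$$

### 4) The checks detect every channel direction

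Given $\mathcal F$, represent $U=\Gamma(\Gamma^H\Gamma)^{-1/2}$, where $\Gamma$ has $m$ independent standard Gaussian columns in $w^\perp$. Put $Q=\Gamma^HY$ and $\sigma=\sigma_{\min}(Y)$. Since $Y^HY\succeq\sigma^2I$, the matrix $Q$ is in law $\sigma$ times a standard Gaussian matrix, plus an independent matrix.

Consider a column of $Q$ belonging to a real coordinate of $\mathbb V$. The images of all other coordinate directions span a real subspace of $\mathbb C^m$ of dimension at most $p-1<2m$. Condition on those columns and on the independent summand. Along a real unit normal to the subspace, our column is then Gaussian with variance $\sigma^2/2$. Its distance to the subspace is thus at least $\sigma/L$, except with probability $2/L$.

Similarly, $S-r-1<m$. Hence each column belonging to a complex coordinate has distance at least $\sigma/L$ from the complex span of the other such columns, except with probability $L^{-2}$.

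When all these bounds hold, every $v=(v',v'')\in\mathbb R^S\times\mathbb C^{S-r}$ satisfies
$$\|v'\|_\infty\le\frac L\sigma\|Qv\|,\qquad\|v''\|_\infty\le\frac L\sigma\big(\|Qv\|+\|Q\|\|v'\|\big).$$

Markov's inequality also gives $\|Q\|\le L\sqrt m\,\|Y\|_F$ and $\|\Gamma\|\le L\sqrt{md}$, except with probability $2L^{-2}$. By (13), on $\mathcal E$ and outside an event of probability $CS/L$,
$$\|U^HTJ(x)v\|\ge\frac{\|Qv\|}{\|\Gamma\|}\ge\frac{\|v\|}{L^C\sqrt d}\qquad\text{for all }v\in\mathbb V. \tag{17}$$

### 5) Contraction

For small $\beta$, (16) shows that the final lower bound in (17) also holds for $J(\hat x)$, up to a factor of two. Since $U^Hw=0$,
$$U^HT\big(y-J(\hat x)v^\star\big)=U^HT\big(\rho-J(\hat x-x)v^\star\big).$$
By (16), the right side has norm at most $L^C\delta^{5/4}/\sqrt d$. The least-squares solution (4) is therefore unique and satisfies
$$\|\theta^+-\theta^\star\|\le L^C\delta^{5/4}.$$

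Choose $\beta$ so that $L^C\le\delta^{-1/8}$, both here and in (15). Then the step succeeds. The exceptional probabilities sum to at most $C\kappa/L\le L^{-1/2}$. ∎

## Appendix F: Remaining Proofs

### A. Proof of Theorem 2

This is a standard dimension count. Signals with ordered delays in $(0,1)$, nonzero gains and nonzero messages form an open subset of $\mathbb R^{p+2K}$. Distinct points of this set require distinct outputs.

The map $(\theta,f)\mapsto y\in\mathbb R^{2N}$ is real analytic, and $N<N^\star$ means $2N<p+2K$. Outside a null set the map has locally constant rank. In suitable local coordinates, its fibers are then parallel affine spaces of positive dimension.

For fixed codebooks and a fixed random seed, the correctly decoded signals meet each fiber at most once. They form a null set by Fubini's theorem. A second application of Fubini's theorem handles the randomness. ∎

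### B. Proof of Corollary 1

Take $\kappa=N^{\epsilon_0}$, and take $C\ge2/\epsilon_0$ large enough. Then $S\le\kappa/2$ and all users are long.

The gain bounds fail with probability at most $S(\kappa^{-2}+e^{-\kappa^2})$. Separation fails with probability at most $S^2/M$.

Given the delays, $h_i(n)\sim\mathcal{CN}(0,s_i)$, independently over $i$. Each fade therefore has probability at most $\kappa^{-4}$. Markov's inequality gives $\mathbb P(|F|>N/\kappa^2)\le1/\kappa$. All users fade at a common index with probability at most $N\kappa^{-4r}\le1/N$. Theorem 1 now applies conditionally on the channels. ∎

### C. Proof of Corollary 2

Round the initial delays to the grid. By Lemma 1 they are then exact. Remove the real coordinates from $\mathbb V$ and the corresponding columns from $J$, so that $p=2(S-r)$ and $m=S-r$. Appendices A, D and E apply with these columns omitted. If $m=0$, the channel update is empty.

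For the converse, the signals form a finite union of open sets of real dimension $2(K+S-r)$. The proof of Theorem 2 applies to each of them. ∎

### D. Proof of Proposition 1

Here $N-K=r/2$. For $\tau$ in the torus $\mathbb T^r$, put $A(\tau)=[\operatorname{diag}(a(\tau_i))B_i]_{i\le r}$.

Rank-deficient $N\times K$ matrices have real codimension $2(N-K+1)=r+2$. The codebooks for which some $A(\tau)$ is rank deficient form a smooth image of the product of this set with $\mathbb T^r$, and hence a null set. Thus, almost surely, $A(\tau)$ is injective for every $\tau$.

The spaces $\mathbb C^N/\operatorname{range}A(\tau)$ then form a complex vector bundle of rank $r/2$ over $\mathbb T^r$. It is the quotient of a trivial bundle by a trivial subbundle, so its top Chern class vanishes. The vector $y$ defines a section whose zeros are exactly the delay vectors solving (1).

The true zero is nondegenerate if the square real-linear map $(g,v)\mapsto A(\tau)g+J(x)v$ is invertible there. Its determinant is a polynomial in the real and imaginary parts of the codebooks. Since $U^HTA(\tau)=0$, estimate (17) at $\theta=\theta^\star$ shows that this polynomial is not identically zero. The true zero is therefore almost surely nondegenerate, with index $\pm1$.

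If it were the only zero, the Euler number of the bundle would be $\pm1$. This contradicts the vanishing of the top Chern class. ∎

## References

[1] S. Daei, S. Razavikia, M. Skoglund, G. Fodor, and C. Fischione, "Timely and painless breakups: Off-the-grid blind message recovery and users' demixing," *IEEE Trans. Inf. Theory*, 2025; arXiv:2406.17393.

[2] Y. Chi, "Guaranteed blind sparse spikes deconvolution via lifting and convex optimization," *IEEE J. Sel. Topics Signal Process.*, 2016.

[3] D. Yang, G. Tang, and M. B. Wakin, "Super-resolution of complex exponentials from modulations with unknown waveforms," *IEEE Trans. Inf. Theory*, 2016.

[4] H. Wang, J. Chen, H. Fan, Y. Zhao, and L. Yu, "Simultaneous blind demixing and super-resolution via vectorized Hankel lift," arXiv:2401.11805.

[5] J. Chen, "Fast and provable simultaneous blind super-resolution and demixing for point source signals: Scaled gradient descent without regularization," arXiv:2407.09900.

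[6] Z. Xiang et al., "Riemannian gradient descent method to joint blind super-resolution and demixing in ISAC," arXiv:2410.08607.

[7] S. Ling and T. Strohmer, "Blind deconvolution meets blind demixing: Algorithms and performance bounds," arXiv:1512.07730.

[8] P. Jung, F. Krahmer, and D. Stöger, "Blind demixing and deconvolution at near-optimal rate," arXiv:1704.04178.

[9] S. Ling and T. Strohmer, "Regularized gradient descent: A nonconvex recipe for fast joint blind deconvolution and demixing," arXiv:1703.08642.

[10] J. Dong and Y. Shi, "Nonconvex demixing from bilinear measurements," arXiv:1809.06796.

[11] K. Lee, Y. Li, M. Junge, and Y. Bresler, "Blind recovery of sparse signals from subsampled convolution," *IEEE Trans. Inf. Theory*, 2017.

[12] Y. Li, K. Lee, and Y. Bresler, "Identifiability and stability in blind deconvolution under minimal assumptions," arXiv:1507.01308.

[13] M. Kech and F. Krahmer, "Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems," *SIAM J. Appl. Algebra Geom.*, 2017.

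[14] G. H. Golub and V. Pereyra, "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate," *SIAM J. Numer. Anal.*, 1973.

[15] L. Kaufman, "A variable projection method for solving separable nonlinear least squares problems," *BIT*, 1975.

[16] A. B. Bakushinskii, "The problem of the convergence of the iteratively regularized Gauss–Newton method," *Comput. Math. Math. Phys.*, 1992.

[17] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," *STOC*, 2015.

[18] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, 2014.

[19] W. Liao and A. Fannjiang, "MUSIC for single-snapshot spectral estimation: Stability and super-resolution," *Appl. Comput. Harmon. Anal.*, 2016.

[20] A. Fannjiang, W. Li, and W. Liao, "Optimality of Gradient-MUSIC for spectral estimation," arXiv:2504.06842.

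[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," *STOC*, 2015.

[23] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, 2013.

[24] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, 2006.
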